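# Sharp Asymptotics of Minimax Quantiles in Estimating a Density and Its Derivatives on Hermite Classes

Claude

*Autonomous unpublished manuscript*

The $p$th derivative of a density $f$ is estimated from $n$ independent observations, given that $\int((x-d/dx)^rf)^2\le L$. Here $r>p$ is an integer and $L$ exceeds the least value of this integral over densities. We find, with the exact asymptotic constant, the smallest bound on the integrated square error that can be guaranteed with probability $1-e^{-t}$, for all $t=o(n)$ bounded away from zero. It is $n^{-\alpha}\Gamma(tn^{-1/(2r+1)},1)$, where $\alpha=2(r-p)/(2r+1)$ and $\Gamma$ is given by a variational formula. The upper bound uses Hermite series whose weights vary with position and depend on $r$, $L$ and $t$. For $p=0$ and $r=1$ the problem is also solved in every dimension $d\ge3$. There the answer involves Poisson large deviations, and confidence begins to cost accuracy at $t$ of order $n^{1/2}$.

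*Key words and phrases:* Hermite series, density derivative, integrated square error, minimax quantile, large deviations.

## 1. INTRODUCTION

Hermite series estimates of a density go back to Schwartz [18] and Walter [19]. For densities with $(x-d/dx)^rf\in L_2$ that satisfy moment conditions, Greblicki and Pawlak [10] proved that the integrated square error of their estimate of $f^{(p)}$ is $O(n^{-\alpha})$ in the mean and $O(n^{-\alpha}\log n)$ almost completely. Further results are in Liebscher [12] and Belomestny, Comte and Genon-Catalot [2]. Comte, Duval and Sacko [5] showed that the rate in the mean is minimax and can be reached adaptively. Exact constants for the mean error on Sobolev classes are known from Pinsker [16], Golubev [9] and Efromovich [6]; see Allard and Bölcskei [1] for classes with a confining potential.

Less is known about the tail of the error. Giné and Mason [8] describe its almost sure fluctuations for a given kernel estimate. Ma, Verchand and Samworth [13] determine minimax quantiles in several models up to constant factors. The theory of Puhalskii and Spokoiny [17] gives exact exponents for errors of fixed size.

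We determine the minimax quantiles on the class of [10] up to a factor $1+o(1)$. The result covers all integers $r>p\ge0$ and all confidence levels satisfying (2) below, and needs no moment condition. Pinsker's type of constant is one endpoint of the answer. The other endpoint is an optimal recovery bound of the kind studied by Melkman and Micchelli [15]. Between them the constant involves the whole shape of a least favourable density. We know of no earlier exact constant in this range for density estimation. Adaptation to $r$, $L$ or $t$ is not considered.

Write $D=d/dx$, and let $\|\cdot\|$ denote the $L_2$ norm or the operator norm. The orthonormal Hermite functions satisfy
$$(x-D)h_k=(2k+2)^{1/2}h_{k+1},\qquad (x+D)h_k=(2k)^{1/2}h_{k-1},\tag{1}$$
and $(x^2-D^2)h_k=(2k+1)h_k$. Hence, with $c_k(f)=\langle f,h_k\rangle$,
$$\|f\|_{(r)}^2:=\|(x-D)^rf\|^2=\sum_k\gamma_kc_k^2(f),\qquad \gamma_k=2^r(k+1)\cdots(k+r).$$
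Let $L_0$ be the infimum of $\|f\|_{(r)}^2$ over densities. Fix $L>L_0$, and let $\mathcal F$ be the set of densities with $B_f:=L-\|f\|_{(r)}^2\ge0$. Since $\gamma_k\to\infty$, $\|g\|_\infty^2\le2\|g\|\|g'\|$ and $\|g\|_1^2\le2\pi\|g\|\|xg\|$, the set $\mathcal F$ is compact in the norm $\|\cdot\|_1+\|\cdot\|_\infty$. We always use this topology on $\mathcal F$.

Let $X_1,\dots,X_n$ be independent with density $f$. The minimax quantile is
$$R_n(t)=\inf\Big\{u:\ \sup_{f\in\mathcal F}P_f\{\|\hat g-f^{(p)}\|^2>u\}\le e^{-t}\ \text{ for some estimate }\hat g\Big\}.$$
Throughout, $t=t_n$ satisfies
$$\liminf t_n>0,\qquad t_n/n\to0.\tag{2}$$

Put $\hat a_k=(-1)^pn^{-1}\sum_ih_k^{(p)}(X_i)$, so that $E\hat a_k=a_k=\langle f^{(p)},h_k\rangle$. Our estimates have the form
$$\hat f_w(x)=\sum_kw(x,\xi_k)\,\hat a_kh_k(x),\qquad \xi_k=(2k+1)^{1/2}/m,\tag{3}$$
where $m=m_n\to\infty$. The estimate of [10] corresponds to $w=1\{\xi\le1\}$.

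## II. QUANTILES OF THE INTEGRATED SQUARE ERROR

For $f\in\mathcal F$, $\lambda,\nu>0$, $x\in\mathbb R$ and $\xi\ge0$, let
$$a=f(x)\xi^{2p}/\nu,\qquad c=\lambda\xi^{2(r-p)},$$
with the convention $0^0=1$. Call $(\lambda,\nu)$ *admissible* for $f$ if $a(1-c)<1$ for all $x$ and $\xi$. For such a pair define
$$w=\frac{(1-c)_+}{1+\sqrt{c(1-a+ac)}}.\tag{4}$$
When $0<c<1$, this is the smaller of the two distinct roots of
$$aw^2+(1-w)^2/c=1,\tag{5}$$
so that $acw<1-w$. By continuity, $\sup aw^2<1$. For $\tau,\kappa\ge0$ set
$$G_f(\lambda,\nu)=-\frac\nu\pi\int_{\mathbb R}\int_0^\infty\log(1-aw^2)\,d\xi\,dx,$$
$$\Gamma_f(\tau,\kappa)=\inf\{\lambda B_f+2\nu\tau+\kappa G_f(\lambda,\nu)\},\qquad \Gamma(\tau,\kappa)=\sup_{f\in\mathcal F}\Gamma_f(\tau,\kappa),$$
the infimum being over admissible pairs. A change of scale in $\xi$ gives
$$s^{2(r-p)}\Gamma(\tau,\kappa)=\Gamma(s^{2r}\tau,s^{2r+1}\kappa),\qquad s>0.\tag{6}$$

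**THEOREM 1.** *Let $r>p\ge0$ be integers, let $L>L_0$, and put $\alpha=2(r-p)/(2r+1)$. Under (2),*
$$R_n(t)\sim\Gamma(t/n,1/n)=n^{-\alpha}\,\Gamma\big(tn^{-1/(2r+1)},1\big).$$
*In particular, $R_n(t)\sim\Gamma(0,1)n^{-\alpha}$ if $tn^{-1/(2r+1)}\to0$, and $R_n(t)\sim\Gamma(1,0)(t/n)^{1-p/r}$ if $tn^{-1/(2r+1)}\to\infty$. The constants are*
$$\Gamma(0,1)=\frac{((2r+1)(L-L_0))^{1-\alpha}}{2p+1}\Big(\frac{r-p}{\pi(r+p+1)}\Big)^{\alpha},\qquad 
\Gamma(1,0)=\sup_{f\in\mathcal F}(2\|f\|_\infty)^{1-p/r}B_f^{p/r}.\tag{7}$$

**LEMMA 1.** *The function $\Gamma$ is continuous and satisfies (7). The supremum defining it may be restricted to densities with $B_f>0$.*

*Proof.* For fixed $(\lambda,\nu)$, admissibility is an open condition on $f$. On that open set $G_f$ is continuous in $f$, because its integrand is a continuous function of $(f(x),\xi)$, locally dominated by $Cf(x)1\{c\le1\}$. Since $B_f$ is upper semicontinuous, so is $(f,\tau,\kappa)\mapsto\Gamma_f(\tau,\kappa)$. By compactness, so is $\Gamma$. Lower semicontinuity holds because $\Gamma(\tau',\kappa')\ge q\Gamma(\tau,\kappa)$ whenever $0<q<1$, $\tau'\ge q\tau$ and $\kappa'\ge q\kappa$.

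Take $f_*$ with $B_{f_*}>0$ and put $g=qf+(1-q)f_*$. Then $g\ge qf$ and $B_g>qB_f$. If $(\lambda,\nu)$ is admissible for $g$, then $(\lambda,\nu/q)$ is admissible for $f$. Moreover $qG_f(\lambda,\nu/q)\le G_g(\lambda,\nu)$, because $aw^2$ is nondecreasing in $a$. Thus $\Gamma_g\ge q\Gamma_f$, which proves the last assertion.

Next, $G_f\ge\pi^{-1}\int\xi^{2p}(1-\sqrt c)_+^2d\xi$, with equality in the limit $\nu\to\infty$. Therefore
$$\Gamma_f(0,1)=\inf_\lambda\Big\{\lambda B_f+\frac1\pi\int_0^\infty\xi^{2p}(1-\sqrt c)_+^2\,d\xi\Big\}.\tag{8}$$
Directly from the definition of admissibility,
$$\Gamma_f(1,0)=\inf_\lambda\big\{\lambda B_f+2\|f\|_\infty\sup_\xi(\xi^{2p}-\lambda\xi^{2r})\big\}=(2\|f\|_\infty)^{1-p/r}B_f^{p/r}.$$
Carrying out the minimization in (8) completes the proof of (7). ∎

*Proof of Theorem 1.* Passing to subsequences, we may assume that one of the following holds.

* **Case A:** $tn^{-1/(2r+1)}\to\tau<\infty$. Put $m=\rho=n^{1/(2r+1)}$ and $\kappa=1$.
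* **Case B:** $tn^{-1/(2r+1)}\to\infty$. Put $m=(n/t)^{1/(2r)}$, $\rho=t$, $\tau=1$ and $\kappa=0$.

In both cases
$$n=m^{2r}\rho,\qquad m,\rho\to\infty,\qquad t/\rho\to\tau,\qquad m/\rho\to\kappa,\qquad m\rho/n\to0.\tag{9}$$
By (6) and Lemma 1, $m^{2(r-p)}\Gamma(t/n,1/n)\to\Gamma(\tau,\kappa)>0$. Theorems 2 and 3 below show that $m^{2(r-p)}R_n(t)$ has the same limit. ∎

To compare with [10], take $t=\log^2n$. We obtain estimates $\hat g_n$ such that, for every $\varepsilon>0$,
$$\sum_n\sup_{f\in\mathcal F}P_f\{n^\alpha\|\hat g_n-f^{(p)}\|^2>\Gamma(0,1)+\varepsilon\}<\infty.$$
After projection onto a ball of $L_2$ containing all the $f^{(p)}$, their mean error is at most $(\Gamma(0,1)+o(1))n^{-\alpha}$. Thus one endpoint of Theorem 1 already gives both rates of [10], without the logarithm or moment conditions.

The theorem also evaluates the tail at the threshold $n^{-\alpha}\log n$ of [10]. For example, let $p=0$, $r=1$ and $M=\max_{\mathcal F}\|f\|_\infty$. The minimax probability of an error exceeding $n^{-2/3}\log n$ is then $\exp\{-(1+o(1))n^{1/3}\log n/(2M)\}$.

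## III. UPPER BOUND

**THEOREM 2.** *In Case A or B, let $\varepsilon>0$. There is an estimate $\hat g$, selected by the data from finitely many estimates (3), such that for large $n$*
$$\sup_{f\in\mathcal F}P_f\{m^{2(r-p)}\|\hat g-f^{(p)}\|^2>\Gamma(\tau,\kappa)+2\varepsilon\}\le e^{-t}.$$

We need two lemmas. The first uses the PAC-Bayesian method with Gaussian measures, as in Catoni and Giulini [3].

**LEMMA 2.** *Let $\Phi,\Phi_1,\dots,\Phi_n$ be independent identically distributed vectors in a Euclidean space, with $|\Phi|\le K$. Put $Z=n^{-1/2}\sum(\Phi_i-E\Phi)$. Let $R>0$ and $q=\exp(RK/\sqrt n+K^2/(2n))$, and suppose that $S=qE\Phi\Phi^T<I$. Then, for every vector $b$,*
$$2\log P\{|Z+b|>R\}\le\langle(I-S)^{-1}b,b\rangle-\log\det(I-S)-R^2.$$

*Proof.* Let $\psi(g)=nE(e^{\langle g,\Phi\rangle/\sqrt n}-1-\langle g,\Phi\rangle/\sqrt n)$, so that $Ee^{\langle g,Z\rangle}\le e^{\psi(g)}$. With $\mu_0=N(0,(I-S)^{-1})$, the variable
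$$F=\int e^{\langle g,Z+b\rangle-\psi(g)}\mu_0(dg)$$
satisfies $2\log EF\le\langle(I-S)^{-1}b,b\rangle$.

If $|Z+b|>R$, let $h=R(Z+b)/|Z+b|$ and $\mu_1=N(h,I)$. The inequality $e^{x+y/2}-1-x\le e^{|x|+y/2}(x^2+y)/2$, valid for $y\ge0$, gives
$$2\int\psi\,d\mu_1\le\langle Sh,h\rangle+\operatorname{tr}S.$$
Twice the Kullback–Leibler divergence of $\mu_1$ from $\mu_0$ equals
$$R^2-\langle Sh,h\rangle-\operatorname{tr}S-\log\det(I-S).$$
Jensen's inequality under $\mu_1$ therefore yields $2\log F\ge R^2+\log\det(I-S)$. Now apply Markov's inequality to $F$. ∎

The second lemma is a Szegő-type limit theorem, proved by the usual semiclassical calculus. A *symbol* is a finite sum $\sigma(x,\xi)=\sum u_j(x)v_j(\xi)$ of real functions. Each $u_j$ is a constant plus a $C_c^\infty$ function, and each $v_j$ is Lipschitz in $\xi^2$ and constant for large $\xi$. Define $\Lambda h_k=\xi_kh_k$ and $\operatorname{Op}(\sigma)=\sum u_jv_j(\Lambda)$. Thus $\operatorname{Op}(\sigma)h_k=\sigma(\cdot,\xi_k)h_k$.

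Let $\Pi$ be the projection onto the span of $\{h_k:\xi_k\le\Xi\}$, where $\Xi$ is fixed. From (1) and $\|g\|^2_\infty\le2\|g\|\|g'\|$ we get, successively,
$$\|D^j\Pi\|\le Cm^j,\quad \|D^j\Pi g\|_\infty\le Cm^{j+1/2}\|g\|,\quad \|uD^j\Pi\|_{HS}\le Cm^{j+1/2}\|u\|,\tag{10}$$
where $HS$ denotes the Hilbert–Schmidt norm. For a symbol $w$ vanishing for $\xi\ge\Xi$, put
$$W=\operatorname{Op}(w),\qquad T=m^{-p}D^pW^*,\qquad S(u)=T^*uT.$$

**LEMMA 3.** *Let $u$ be continuous, integrable and vanishing at infinity, and let $0\le u_n\to u$ in $\|\cdot\|_1+\|\cdot\|_\infty$. Let $U=\operatorname{Op}(\sigma_0)$ for a symbol $\sigma_0$. Then*
$$\limsup\|S(u_n)+UU^*\|\le\sup(u\xi^{2p}w^2+\sigma_0^2),$$
$$m^{-1}\operatorname{tr}S(u_n)^l\to\frac1\pi\iint(u\xi^{2p}w^2)^l\,d\xi\,dx,\qquad l=1,2,\dots.$$

*Proof.* Since $W^*=\Pi W^*$, (10) bounds the norm of $S(u)$ by $C\|u\|_\infty$ and its trace norm by $Cm\|u\|_1$. We may therefore assume that $u_n=u\in C_c^\infty$ and $u\ge0$.

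Write $Y\simeq\sigma$ if $\|Y-\operatorname{Op}(\sigma)\|_{HS}\to0$. Let $\chi\in C_c^\infty$, and let $v$ be Lipschitz in $\xi^2$ and vanish beyond some $\Xi'$. Let $\Pi'$ be the corresponding projection. The Hermite matrix entries of $[v(\Lambda),\chi]$ are dominated by a constant times those of
$$[\Lambda^2,\chi]=-m^{-2}(\chi''+2\chi'D),$$
and they vanish unless one of the two indices has $\xi_k\le\Xi'$. By (10),
$$\|[v(\Lambda),\chi]\|_{HS}\le C\|[\Lambda^2,\chi]\Pi'\|_{HS}=O(m^{-1/2}).$$
Hence $\simeq$ respects sums, products and adjoints.

Put $A=(-1)^pm^{-2p}D^puD^p$. Then $m^{2p}(A-u\Lambda^{2p})$ is a fixed differential operator of order less than $2p$ with $C_c^\infty$ coefficients, and is zero if $p=0$. By (10),
$$AW^*\simeq u\xi^{2p}w,\qquad S(u)=WAW^*\simeq u\xi^{2p}w^2.$$

Suppose that $Y$ is self-adjoint and $Y\simeq\sigma=\sum u_jv_j\ge0$. Choose a finite smooth partition $\sum\chi_i^2=1$, with one $\chi_i$ equal to $1$ outside a compact set, such that every $u_j$ oscillates by at most $\delta$ on each $\operatorname{supp}\chi_i$. Take $x_i\in\operatorname{supp}\chi_i$. Then $Y$ is within $C\delta+o(1)$ in norm of the nonnegative operator $\sum\chi_i\sigma(x_i,\Lambda)\chi_i$. Thus $Y\ge-o(1)$. The first assertion follows on taking $Y=sI-S(u)-UU^*$, where $s$ is the stated supremum.

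Mehler's formula reads $\sum_ke^{-s(2k+1)}h_k^2(x)=(2\pi\sinh2s)^{-1/2}e^{-x^2\tanh s}$. It implies
$$m^{-1}\sum_ke^{-s\xi_k^2}h_k^2(x)\to\frac1\pi\int_0^\infty e^{-s\xi^2}d\xi,\qquad s>0.$$
By the continuity theorem for Laplace transforms, the measures $m^{-1}\sum h_k^2(x)\delta_{\xi_k}$ converge vaguely to $d\xi/\pi$. By (10), their masses on a bounded interval are bounded uniformly in $x$. So, for compactly supported symbols,
$$m^{-1}\langle\operatorname{Op}(\sigma_1),\operatorname{Op}(\sigma_2)\rangle_{HS}\to\frac1\pi\iint\sigma_1\sigma_2.$$
Finally, $\operatorname{tr}S(u)^l=\langle\chi W^*S(u)^{l-1},AW^*\rangle_{HS}$ for any $\chi\in C_c^\infty$ equal to $1$ on $\operatorname{supp}u$. This gives the second assertion. ∎

*Proof of Theorem 2.* Fix $f\in\mathcal F$ and write $\Gamma_f=\Gamma_f(\tau,\kappa)$. There are $\lambda,\nu>0$ and a symbol $w$, equal to $1$ for $\xi\le\xi_*$ (with $\xi_*>0$) and to $0$ for $\xi\ge\Xi$, such that
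$$\sup_{x\in\mathbb R,\ \xi>0}\Big(aw^2+\frac{(1-w)^2}c\Big)<1,\qquad \lambda B_f+2\nu\tau-\frac{\kappa\nu}\pi\iint\log(1-aw^2)<\Gamma_f+\varepsilon.\tag{11}$$
To construct them, take a nearly optimal admissible pair and replace (4) by $\min(1,(1+\delta)w)$, which equals $1$ for small $\xi$. Approximate this function uniformly by a symbol, using partitions of unity in $x$ and $\xi$ and keeping the values $1$ and $0$ for small and large $\xi$. By (5), the supremum in (11) can be kept at most $1+O(\delta)$. Multiplying $\lambda$ and $\nu$ by a suitable $1+O(\delta)$ makes it less than $1$. The second expression in (11) changes by $o(1)$ as $\delta\to0$, by dominated convergence.

Let the true density be $f_n\in\mathcal F$, where $f_n\to f$. We first treat the bias. By (1) and the Cauchy–Schwarz inequality,
$$a_k^2\le(k+p)^p\sum_{j=0}^p\binom pjc_{k-p+2j}^2(f_n),\qquad k\ge p.$$
Since $\gamma_k\sim(2k)^r$, and $c_k(f_n)\to c_k(f)$ for each $k$, it follows that
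$$\sum_{\xi_k>\xi_*}(2k+1)^{r-p}a_k^2\le B_f+o(1).\tag{12}$$
Put $\beta(\xi)=\max(\xi_*,\min(\xi,\Xi))^{p-r}$ and $U=\lambda^{-1/2}\operatorname{Op}((w-1)\beta)$. Then
$$m^{r-p}(E\hat f_w-f_n^{(p)})=\lambda^{1/2}Ug_n,\qquad g_n=m^{r-p}\sum_{\xi_k>\xi_*}a_kh_k/\beta(\xi_k),$$
and $\|g_n\|^2\le B_f+o(1)$ by (12).

Let $\Phi_i=(-1)^p\nu^{-1/2}m^{-p}\sum_kh_k^{(p)}(X_i)Wh_k$. Then $\langle\Phi_i,g\rangle=(-1)^p\nu^{-1/2}(Tg)(X_i)$, so $\|\Phi_i\|^2=O(m)$ by (10). In the notation of Lemma 2,
$$(\rho/\nu)^{1/2}m^{r-p}(\hat f_w-f_n^{(p)})=Z+b,\qquad b=(\rho\lambda/\nu)^{1/2}Ug_n.$$
We apply that lemma in the span of $b$ and the range of $W$, with $R^2=\rho(\Gamma_f+2\varepsilon)/\nu$. Here $S=S(qf_n/\nu)$, and $q\to1$ by (9).

Lemma 3 and (11) give $S+UU^*\le(1-\delta')I$ for some $\delta'>0$ and all large $n$. Hence
$$\langle(I-S)^{-1}b,b\rangle\le\rho\lambda\|g_n\|^2/\nu.$$
Expanding the logarithm, with dominated convergence in the series, also gives
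$$m^{-1}\log\det(I-S)\to\frac1\pi\iint\log(1-aw^2).$$
Consequently, by (11), for large $n$,
$$P_{f_n}\{m^{2(r-p)}\|\hat f_w-f_n^{(p)}\|^2>\Gamma_f+2\varepsilon\}\le\exp\{-\rho(\tau+\varepsilon/(2\nu))\}.\tag{13}$$

The sequence $f_n\to f$ was arbitrary. So (13) holds, for large $n$, uniformly on some open neighbourhood of $f$. Cover $\mathcal F$ by finitely many such neighbourhoods $O_j$, with symbols $w_j$. By compactness, there are $k_0$ and $\delta>0$ such that every subset of $\mathcal F$ on which $c_0,\dots,c_{k_0}$ vary by at most $2\delta$ lies in some $O_j$.

Let $\hat g=\hat f_{w_j}$ for the first $j$ such that $O_j$ contains
$$\Big\{g\in\mathcal F:\ \max_{k\le k_0}\Big|c_k(g)-n^{-1}\sum_ih_k(X_i)\Big|\le\delta\Big\}.$$
By Hoeffding's inequality, this set misses the true density with probability $O(e^{-c'n})$, $c'>0$. Add to this the bounds (13) for those $O_j$ that contain the true density. By (2) and (9), the sum is $o(e^{-t})$. ∎

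## IV. LOWER BOUND

**THEOREM 3.** *In Case A or B, $\liminf m^{2(r-p)}R_n(t)\ge\Gamma(\tau,\kappa)$.*

We change the law of the sample so that estimation becomes harder, and pay for the change in Kullback–Leibler divergence. This idea is used by Marton [14] in source coding. A related Gaussian saddle point appears in Levy and Nikoukhah [11].

By Lemma 1, it suffices to fix $f$ with $B_f>0$ and prove the bound with $\Gamma_f$ in place of $\Gamma$. A *design* consists of a finite, possibly empty, union $\mathcal Z$ of compact rectangles in $\{f>0\}\times(0,\infty)$, and Riemann integrable functions $s,b,z$ on $\mathcal Z$ with $\inf s>0$ and $z\ge0$. With $y=f(x)$ and $v=y+z$, put
$$\mathcal B=\frac1\pi\iint_{\mathcal Z}\xi^{2r}s,\qquad \mathcal R=\frac1\pi\iint_{\mathcal Z}\frac{\xi^{2p}sv}{b^2s+v},\qquad 
\mathcal K=\frac1{2\pi}\iint_{\mathcal Z}\Big(\frac{(1-b)^2s+z}y-\log\frac vy\Big).$$

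**LEMMA 4.** *Let $u<\Gamma_f(\tau,1)$. There is a design with $\mathcal R>u$ and $\mathcal B<B_f$ which satisfies $\mathcal K<\tau$ if $\tau>0$, and $b=1$, $z=0$ if $\tau=0$.*

*Proof.* If $\tau=0$, take $s=y(c^{-1/2}-1)$ on the open set $\{f>0,\ 0<c<1\}$. Choose $\lambda$ so that $\mathcal B$, computed over this whole set, equals $B_f$. Then $\mathcal R=\pi^{-1}\int\xi^{2p}(1-\sqrt c)_+d\xi$, which equals the expression in braces in (8). It remains to exhaust the set by rectangles.

For $B,\tau>0$, let $V(B,\tau)=\sup\{\mathcal R:\mathcal B<B,\ \mathcal K<\tau\}$. Interlacing two designs on thin strips approximates any convex combination of their triples $(\mathcal B,\mathcal K,\mathcal R)$. So $V$ is concave and nondecreasing. We may assume that it is finite. Let $(\lambda_0,2\nu_0)\ge0$ be a supergradient at $(B_f,\tau)$. Then every design satisfies
$$\mathcal R-\lambda\mathcal B-2\nu\mathcal K\le V(B_f,\tau)-\lambda_0B_f-2\nu_0\tau,\qquad \lambda\ge\lambda_0,\ \nu\ge\nu_0.\tag{14}$$
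Taking $b=z=0$ and letting $s\to\infty$ on small rectangles shows that $f(x)(\xi^{2p}-\lambda_0\xi^{2r})\le\nu_0$ everywhere. Thus every pair with $\lambda>\lambda_0$ and $\nu>\nu_0$ is admissible.

For such a pair, with $w$ from (4), define on $\{f>0,\ 0<c<1\}$
$$b=1-\frac{acw}{1-w},\qquad v=\frac y{1-aw^2},\qquad s=\frac{wv}{b(1-wb)}.$$
Then $0<b<1$ and $w=bs/(b^2s+v)$. Using also (5), we find
$$\frac{sv}{b^2s+v}=(1-wb)^2s+w^2v,\qquad (1-wb)^2=c+\frac{(1-b)^2}a,\qquad w^2v=\frac za.$$
The integrand on the left of (14) therefore reduces to $-(\nu/\pi)\log(1-aw^2)$. Exhaustion by rectangles shows that $G_f(\lambda,\nu)$ is at most the right side of (14). Letting $(\lambda,\nu)\to(\lambda_0,\nu_0)$ gives $\Gamma_f(\tau,1)\le V(B_f,\tau)$. ∎

*Proof of Theorem 3.* Coifman and Meyer [4] constructed $\chi\in C_c^\infty(-\frac12,\frac32)$ such that the functions
$$\sqrt2\,\chi(x-j)\cos(\pi(k+\tfrac12)(x-j)),\qquad j\in\mathbb Z,\ k\ge0,$$
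are orthonormal. In this section, $(x_i,\xi_i)$ runs over the points $m^{-1/2}(j,\pi(k+\frac12))$ that lie in $\mathcal Z$. Put $y_i=f(x_i)$ and
$$\phi_i(x)=\sqrt2\,m^{1/4}\chi(m^{1/2}(x-x_i))\cos(m\xi_i(x-x_i)),\qquad \psi_i=\phi_i-f\int\phi_i,$$
$$f_\theta=f+n^{-1/2}\sum_i\theta_i\psi_i.$$
The $\phi_i$ are orthonormal, and $\int\phi_i$ is smaller than any power of $1/m$ by repeated integration by parts. Also, $m^{-1}\sum F(x_i,\xi_i)\to\pi^{-1}\iint_{\mathcal Z}F$ for Riemann integrable $F$.

At most two windows overlap at any point. Leibniz's rule and Bessel's inequality in each window give $\|\sum\theta_i\phi_i^{(l)}\|\le Cm^l|\theta|$ and
$$\Big\|\sum\theta_i\big((-1)^lm^{-2l}\phi_i^{(2l)}-\xi_i^{2l}\phi_i\big)\Big\|\le Cm^{-1/2}|\theta|.$$
Integrating by parts, we obtain
$$\Big\|\sum\theta_i\psi_i^{(l)}\Big\|^2=(1+o(1))m^{2l}\sum\xi_i^{2l}\theta_i^2,\qquad 0\le l\le r,\tag{15}$$
uniformly in $\theta$. For $|\theta|^2=O(\rho)$ it follows that, uniformly,
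$$\|f_\theta\|_{(r)}^2=\|f\|_{(r)}^2+\rho^{-1}\sum\xi_i^{2r}\theta_i^2+o(1).\tag{16}$$
Here the lower order terms of $(x-D)^r$ are negligible because the $\phi_i$ are supported in a fixed compact set. The cross term tends to zero because $f_\theta-f$ is bounded in $\|\cdot\|_{(r)}$ and tends to zero in $L_2$.

On $\{f>0\}$, let $\Psi(x)$ be the vector with components $\psi_i(x)/f(x)$. The windows shrink, and $f$ is continuous and bounded below on them. Hence
$$|\Psi|^2\le Cm,\qquad \|E_f\Psi\Psi^T-\operatorname{diag}(1/y_i)\|\to0.\tag{17}$$
By (9), $f_\theta/f=1+n^{-1/2}\langle\theta,\Psi\rangle\to1$ uniformly for $|\theta|^2=O(\rho)$. So $f_\theta$ is a density for large $n$. Let $L_\theta$ be the likelihood ratio of the sample under $f_\theta$ with respect to $f$. For an arbitrary estimate $\hat g$, put $\mathcal L=m^{2(r-p)}\|\hat g-f_\theta^{(p)}\|^2$. All the bounds below are uniform in $\hat g$.

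*Case B.* Let $f(x^0)=M=\|f\|_\infty$, define $\xi^0$ by $2M(\xi^0)^{2r}=B_f$, and let $\mathcal Z$ be a small rectangle around $(x^0,\xi^0)$. Fix $0<q<1$. Let $\theta$ have one nonzero coordinate, $\theta_i^2=2Mqt$, with $(x_i,\xi_i)\to(x^0,\xi^0)$. By (16), $f_{\pm\theta}\in\mathcal F$ for large $n$.

Under $P_f$, each $\log L_{\pm\theta}$ has mean $-(q+o(1))t$ and variance $O(t)$. By (15), for every sample at least one of the two losses is at least
$$(q+o(1))\,2M(\xi^0)^{2p}=(q+o(1))\Gamma_f(1,0).$$
The probabilities of such a loss under $f_\theta$ and under $f_{-\theta}$ therefore sum to at least $e^{-(q+o(1))t}>2e^{-t}$. Letting $q\uparrow1$ completes this case.

*Case A.* Let $u<\Gamma_f(\tau,1)$ and take the design of Lemma 4. Subscripts denote values at $(x_i,\xi_i)$. Let $\mu$ be the Gaussian law of independent triples generated successively by
$$\theta_i\sim N(0,s_i),\qquad \eta_i\sim N(b_i\theta_i,z_i),\qquad Y_i\sim N(\eta_i,y_i).$$
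Choose $C_1>\lim m^{-1}E_\mu|Y|^2$. Let $\Theta$ be the ball of squared radius $C_2m$ about zero, where $C_2$ is sufficiently large.

Define two measures, both of total mass tending to one:

* Under $P$, $\theta$ has law $\mu$ restricted to $\Theta$, and the sample is drawn from $f_\theta$.
* Under $Q$, $(\theta,\eta)$ has law $\mu$ restricted to $\Theta^2$, and the sample is drawn from $f_\eta$.

Under both, $Y$ denotes the statistic $Y_i=y_in^{-1/2}\sum_l\Psi_i(X_l)$.

Under $Q$, given $(\theta,\eta)$, (17) shows that $|EY-\eta|=o(\sqrt m)$. The vector $N=Y-EY$ is a normalized sum of independent centred vectors of norm $O(\sqrt m)$, with covariance $\operatorname{diag}(y_i)+o(1)$ in operator norm. For bounded diagonal $A$, therefore, $\operatorname{var}\langle AN,N\rangle=O(m+m^2/n)$. Also $\operatorname{var}\langle h,N\rangle=O(|h|^2)$. Chebyshev's inequality gives
$$\sum_iq_i(\theta_i,\eta_i,Y_i)=\sum_iE_\mu q_i+o(m)\quad\text{in }Q\text{-measure},\tag{18}$$
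for quadratic forms $q_i$ with uniformly bounded coefficients.

The matrix $\hat J=n^{-1}\sum_l\Psi\Psi^T(X_l)$ satisfies $E\|\hat J-E\hat J\|_{HS}^2=O(m^2/n)\to0$, conditionally on $\eta$. So, for some $\delta_n\to0$, the event
$$\Omega=\{|Y|^2\le C_1m,\ \|\hat J-\operatorname{diag}(1/y_i)\|\le\delta_n\}$$
has $Q(\Omega)\to1$. Expanding the logarithm to second order gives, uniformly on $\Omega$ and for $\theta\in\Theta$,
$$L_\theta=e^{o(m)}g_\theta(Y),\qquad g_\theta(Y)=\exp\sum_i(\theta_iY_i-\theta_i^2/2)/y_i.\tag{19}$$

We claim that $Q\{\mathcal L\le u\}\to0$. Put $\bar g(Y)=\int g_\eta(Y)\mu(d\eta)$. By (19) and Bayes' formula,
$$Q(\Omega\cap\{\mathcal L\le u\})\le e^{o(m)}E_f\big[1_\Omega\,\bar g(Y)\,\mu(\mathcal L\le u\mid Y)\big].\tag{20}$$
The last factor is computed with the sample fixed and $\theta$ following its Gaussian posterior law.

On $\Omega$ we have $E_\mu(|\eta|^2\mid Y)\le|Y|^2+\sum y_i\le C_2m/2$. Thus $\mu(\eta\in\Theta\mid Y)\ge\frac12$, and (19) gives $\bar g(Y)\le e^{o(m)}\int_\Theta L_\eta\,\mu(d\eta)$. Hence $E_f1_\Omega\bar g(Y)\le e^{o(m)}$.

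By orthogonal projection and (15),
$$m\mathcal L\ge(1-o(1))\sum\xi_i^{2p}(\hat\theta_i-\theta_i)^2$$
for some statistic $\hat\theta$. Under the Gaussian posterior, the $\theta_i$ are independent with variances $e_i=s_iv_i/(b_i^2s_i+v_i)$. For $\gamma>0$, the posterior expectation of $\exp\{-\gamma\sum\xi_i^{2p}(\hat\theta_i-\theta_i)^2\}$ is therefore at most
$$\prod_i(1+2\gamma\xi_i^{2p}e_i)^{-1/2}=\exp\{-\gamma m\mathcal R+O(\gamma^2m)+o(m)\}.$$
As $u<\mathcal R$, a small $\gamma$ gives $\mu(\mathcal L\le u\mid Y)\le e^{-c'm}$ with $c'>0$. The claim now follows from (20).

By (16), (18) and $\mathcal B<B_f$, the event $\Omega'=\Omega\cap\{\mathcal L>u,\ f_\theta\in\mathcal F\}$ has $Q(\Omega')\to1$. If $\tau=0$, then $\eta=\theta$, so $P(\Omega')\to1$. This exceeds $e^{-t}$ for large $n$, by (2).

Let $\tau>0$, and write $\varphi_v$ for the $N(0,v)$ density. By (19), on $\Omega$ the density with respect to $P$ of the $Q$-law of $(\theta,X_1,\dots,X_n)$ is at most
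$$e^{o(m)}\prod_i\frac{\varphi_{v_i}(Y_i-b_i\theta_i)}{\varphi_{y_i}(Y_i-\theta_i)}.$$
By (18), the logarithm of this expression is $m\mathcal K+o(m)$ in $Q$-measure. Therefore $P(\Omega')\ge e^{-m\mathcal K-o(m)}>e^{-t}$ for large $n$.

In both situations, some $f_\theta\in\mathcal F$ has $P_{f_\theta}\{\mathcal L>u\}>e^{-t}$. Letting $u\uparrow\Gamma_f(\tau,1)$ completes the proof. ∎

## V. MULTIDIMENSIONAL GENERALIZATION

In higher dimensions the class can contain unbounded densities, and the answer takes a different form. We treat $p=0$, $r=1$ and $d\ge3$. Other multivariate cases are not covered.

Put $\mathcal E(g)=\int|\nabla g|^2$. Now $\mathcal F$ is the set of densities on $\mathbb R^d$ with
$$\int|xf-\nabla f|^2=\mathcal E(f)+\int(|x|^2+d)f^2\le L,$$
and $R_n(t)$ is defined as before. Let $\alpha=2/(d+2)$, $c_d=(2\pi)^{-d}\int(1-|\xi|)_+^2d\xi$ and $A_d=c_d^\alpha\alpha^{-\alpha}(1-\alpha)^{\alpha-1}$. Then
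$$\inf_{\Xi>0}(B\,\Xi^{-2}+c_d\Xi^d/n)=A_dB^{1-\alpha}n^{-\alpha}.\tag{21}$$

For nonnegative integrable $q$ and $g$, let $\mathcal D(q,g)=\int(q\log(q/g)-q+g)$. This is the divergence between Poisson processes with these intensities. Let $\operatorname{rad}\mathcal C$ be the infimum of the radii of balls in $L_2$ containing $\mathcal C$. Rescaling height and width shows that, for a constant $K_d$,
$$\sup_q\operatorname{rad}^2\{g\ge0:\ \mathcal E(g)\le B,\ \mathcal D(q,g)\le s\}=K_dB^{1-\alpha}s^{2\alpha}.\tag{22}$$

The choice $q=0$ shows that $K_d>0$. To see that $K_d<\infty$, let $g$ and $g'$ belong to the set with $B=s=1$. Since $\mathcal D(q,g)\ge\|\sqrt q-\sqrt g\|^2$, we have $\|\sqrt g-\sqrt{g'}\|\le2$. Therefore $\|g-g'\|^2\le16+\int\max(g,g')^{2d/(d-2)}$, which is bounded by Sobolev's inequality.

**THEOREM 4.** *Let $p=0$, $r=1$, $d\ge3$ and $L>0$. Under (2),*
$$R_n(t)\sim L^{1-\alpha}\Big(\frac{A_d^{1/\alpha}}n+\frac{K_d^{1/\alpha}t^2}{n^2}\Big)^{\alpha}.$$

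*Remark.* Here $R_n(t)\sim R_n(1)$ holds exactly when $t=o(n^{1/2})$. This threshold is far below the number $n^{d/(d+2)}$ of coefficients that are effectively estimated, which is the scale appearing in Theorem 1. The cause is a narrow peak of $f$ that the sample misrepresents or misses altogether.

*Proof.* By Hölder's inequality, the asserted value equals
$$\max_{B_1+B_2=L}\{A_dB_1^{1-\alpha}n^{-\alpha}+K_dB_2^{1-\alpha}(t/n)^{2\alpha}\}.\tag{23}$$
It is of order $\ell^2$, where $\ell^{d+2}=1/n+t^2/n^2$. Put $\rho=n\ell^{1+d/2}=(n+t^2)^{1/2}$.

We use two facts about radii. By weak compactness of balls, the radius of a set is the supremum of the radii of its finite subsets. By the minimax theorem, the squared radius of a finite set is the largest variance of a random element of it. The empirical variance of $J$ independent copies of that element has expectation $1-1/J$ times this variance. This sampling argument, due to Maurey, gives
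$$(1-1/J)\operatorname{rad}^2\mathcal C\le\sup_{f^1,\dots,f^J\in\mathcal C}\operatorname{rad}^2\{f^1,\dots,f^J\}.\tag{24}$$

*Upper bound.* We construct a confidence set and bound its radius. Fix $\varepsilon=1/J$, and let $H=\delta\ell^{1-d/2}$, where $\delta$ will be chosen small in terms of $\varepsilon$. Partition $\mathbb R^d$ into cubes of side $h=\varepsilon^2\ell$. Let $\hat u$ be the histogram and $u_f=E_f\hat u$.

By Sobolev's inequality, $u_f>H$ on at most $k_0=k_0(\varepsilon,\delta)$ cubes. Since $\int|x|^2f^2\le L$, these cubes meet the ball $|x|\le n$ for large $n$. Let $\mathcal S$ be the family of unions of at most $Jk_0$ cubes meeting that ball. Its cardinality is polynomial in $n$.

For each $S\in\mathcal S$ choose a Lipschitz function $\varphi$ with values in $[0,\pi/2]$, equal to $\pi/2$ on $S$, as follows. Take the maximum, over the cubes of $S$, of radial functions that decrease to zero linearly in the logarithm of the distance from the centre, between the distances $h\sqrt d$ and $C'h\sqrt d$. Then $\int|\nabla\varphi|^d\le CJk_0(\log C')^{1-d}$.

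Put $\chi_1=\cos\varphi$ and $\chi_2=\sin\varphi$. For a large fixed $C'$, the IMS localization identity and the inequalities of Hölder and Sobolev give
$$\mathcal E(\chi_1f)+\mathcal E(\chi_2f)=\mathcal E(f)+\int f^2|\nabla\varphi|^2\le L+\varepsilon,\qquad f\in\mathcal F.\tag{25}$$
The support of $\chi_2$ meets a bounded number of cubes.

For $0\le j<\varepsilon^{-2}$, let $\omega_j=j\varepsilon/\ell$, and let $T_j$ be the Fourier projection onto $\omega_j\le|\xi|<\omega_j+\varepsilon/\ell$. Let $v_j$ be $(2\pi)^{-d}$ times the volume of this shell, so that $\|T_j\delta_x\|^2=v_j$ for a point mass $\delta_x$. Define
$$Y_j=\frac1n\sum_i\chi_1(X_i)T_j\delta_{X_i},\qquad \theta_j=T_j(\chi_1f),\qquad \zeta_j=Y_j-\theta_j,\qquad s_j=\frac{v_j}{n^2}\sum_i\chi_1^2(X_i).$$

Let $\mathcal C$ consist of those $f\in\mathcal F$ for which both of the following hold.

(a) $\mathcal D(1_A\hat u,1_Au_f)\le(t+\log^3n)/n$ for every union $A$ of at most $\log n$ cubes meeting the ball $|x|\le2n$.

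(b) For every $S\in\mathcal S$ containing $\{u_f>H\}$, we have $|\|\zeta_j\|^2-s_j|\le\varepsilon^5\ell^2$ for all $j$, and $|\langle\theta_j,\zeta_j\rangle|\le\varepsilon^5\ell^2$ for $j\ge1$.

We show that $P_f\{f\notin\mathcal C\}=o(e^{-t})$ uniformly in $f$. In (a), there are $\exp O(\log^2n)$ choices of the cubes and their counts. By the method of types, each choice has probability at most $\exp\{-n\mathcal D(1_A\hat u,1_Au_f)\}$. So (a) fails with probability $o(e^{-t})$.

For (b), fix $S$ and $j$, and write $\zeta_j=\sum\Delta_i$ with $\Delta_i=n^{-1}(\chi_1(X_i)T_j\delta_{X_i}-\theta_j)$. In this step the constants $C$ depend on $\varepsilon$ but not on $\delta$. Deterministically,
$$\|\Delta_i\|\le C\ell/\rho,\qquad \sum\|\Delta_i\|^2=s_j+o(\ell^2)\le C_0\ell^2.$$
The spectrum of $T_j\psi$ lies in $|\xi|\le1/h$. Sobolev's embedding on each cube therefore gives $\sum_{\rm cubes}h^d\sup|T_j\psi|^2\le C\|\psi\|^2$. As $\chi_1=0$ where $u_f>H$,
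$$nE\langle\psi,\Delta_i\rangle^2\le CH\|\psi\|^2/n=C\delta\ell^2\|\psi\|^2/\rho.$$

For predictable $\psi_i$ with $\|\psi_i\|\le C\ell$, the martingale $M_k=\sum_{i\le k}\langle\psi_i,\Delta_i\rangle$ thus has increments bounded by $C\ell^2/\rho$. Its total conditional variance is at most $C\delta\ell^4/\rho$. The exponential supermartingale with parameter $\gamma\rho/\ell^2$ yields
$$P\{\max_k|M_k|>\varepsilon^5\ell^2/4\}\le2\exp\{-\rho(\gamma\varepsilon^5/4-C\delta\gamma^2e^{C\gamma})\}\le2e^{-3\rho},$$
if $\gamma=16\varepsilon^{-5}$ and $\delta$ is small enough.

Apply this first with $\psi_i=\theta_j$, $j\ge1$, whose norm is at most $C\ell$ by (25). Apply it again with $\psi_i=\sum_{l<i}\Delta_l$, replaced by zero when its squared norm exceeds $(C_0+1)\ell^2$. Outside the exceptional event, induction shows that this replacement never occurs and that
$$\Big\|\sum_{i\le k}\Delta_i\Big\|^2=\sum_{i\le k}\|\Delta_i\|^2+2M_k.$$
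Since $\rho\ge\max(t,n^{1/2})$, a union bound over $S$ and $j$ shows that (b) fails with probability $o(e^{-t})$.

Now take any $f^1,\dots,f^J\in\mathcal C$ and use the common set $S=\bigcup_l\{u_{f^l}>H\}$. From here on, the constants in $O(\cdot)$ depend only on $d$ and $L$. By (b),
$$\|\theta_j^l\|^2=\|Y_j\|^2-s_j+O(\varepsilon^5\ell^2),\qquad j\ge1.$$
Hence the $J$ numbers $\sum_j\omega_j^2\|\theta_j^l\|^2$ differ by $O(\varepsilon)$. Let $B_1$ be their minimum. Then $B_1\le\mathcal E(\chi_1f^l)$ for every $l$.

With $w_j=(1-\omega_j/\Xi)_+$, condition (b), (25) and $s_j\le v_j/n$ give
$$\Big\|\sum_jw_jY_j-\chi_1f^l\Big\|^2\le(B_1+O(\varepsilon))\Xi^{-2}+n^{-1}\sum_jw_j^2v_j+O(\varepsilon\ell^2).$$
In polar coordinates, $\sum w_j^2v_j\le c_d\Xi^d+O((\Xi+\varepsilon/\ell)^d-\Xi^d)$. Both $1/\ell$ and the minimizer in (21) are $O(n^{1/(d+2)})$. Therefore
$$\operatorname{rad}^2\{\chi_1f^l\}_l\le A_d(B_1+O(\varepsilon))^{1-\alpha}n^{-\alpha}+O(\varepsilon\ell^2).\tag{26}$$

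Let $k$ be a fixed smooth compactly supported probability kernel, rescaled to width $\varepsilon\ell$. Put $g^l=k*(\chi_2u_{f^l})$ and $q=k*(\chi_2\hat u)$. Poincaré's inequality gives $\|u_{f^l}-f^l\|=O(\varepsilon^2\ell)$. Together with (25), this implies
$$\|g^l-\chi_2f^l\|=O(\varepsilon\ell),\qquad \mathcal E(g^l)\le L-B_1+O(\varepsilon).$$
The integrand of $\mathcal D$ is nonnegative, homogeneous and jointly convex. So (a) gives $\mathcal D(q,g^l)\le(t+\log^3n)/n$. By (22), for large $n$,
$$\operatorname{rad}^2\{\chi_2f^l\}_l\le K_d(L-B_1+O(\varepsilon))^{1-\alpha}(t/n)^{2\alpha}+O(\varepsilon\ell^2).\tag{27}$$

For any centres $e_1$ and $e_2$, the identity $\chi_1^2+\chi_2^2=1$ implies
$$\|\chi_1e_1+\chi_2e_2-f\|^2\le\|e_1-\chi_1f\|^2+\|e_2-\chi_2f\|^2.$$
By (24), (26) and (27), $\operatorname{rad}^2\mathcal C$ exceeds (23) by at most $O(\varepsilon^{1-\alpha}\ell^2)$.

We take an approximate centre of $\mathcal C$ as the estimate. To make it measurable, choose it from a dense sequence in $L_2$ and restrict $\mathcal C$ to a countable subset of $\mathcal F$ that is dense in the $L_1\cap L_2$ norm. The probability bound extends to $\mathcal F$ by continuity in total variation. Letting $\varepsilon\to0$ proves the upper bound.

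*Lower bound.* Fix $B_1,B_2>0$ with $B_1+B_2<L$, and a small $\varepsilon>0$. Take a smooth compactly supported density $f_0$ that vanishes near the origin and equals a constant $y$ on a cube $U$ with $y|U|>1-\varepsilon$. Since $d\ge3$, a dilation makes $\int|xf_0-\nabla f_0|^2<\varepsilon$.

Define $\Xi$, which is of order $n^{1/(d+2)}$, by
$$n^{-1}(2\pi)^{-d}\int|\xi|(\Xi-|\xi|)_+d\xi=B_1.$$
Pack $U$ with $M\sim|U|(\Xi/T)^d$ cubical cells of side $T/\Xi$, where $T$ is large and fixed. The Dirichlet eigenfunctions of a cell are products of sines, with frequencies $\pi\Xi|k|/T$, $k\in\{1,2,\dots\}^d$. Let $\lambda_1\le\dots\le\lambda_I$ be the frequencies below $\Xi$. By eigenvalue interlacing, the subspace of their span with integral zero has an orthonormal basis $\phi_2,\dots,\phi_I$, orthogonal for $\mathcal E$, with $\mathcal E(\phi_i)\le\lambda_i^2$.

Indexing the cells by $e$, put
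$$f_\theta=f_0+(y/n)^{1/2}\sum_{e,i}\theta_{ei}\phi_{ei}.$$
Let the $\theta_{ei}$ be independent, with smooth compactly supported densities not depending on $n$ or $e$. Choose these to have second moments $\sigma_i=\Xi/\lambda_i-1$ and Fisher informations at most $(1+\varepsilon)/\sigma_i$; smooth truncations of normal densities will do. The perturbation tends to zero uniformly. For large $T$, the law of large numbers and a Riemann sum show that $\mathcal E(f_\theta-f_0)\le B_1+\varepsilon$ with probability tending to one.

The cell counts $N_e$ are independent of $\theta$. Given the counts, the cells are independent, and the Fisher information about $\theta_{ei}$ is $(1+o(1))N_e/EN_e$. The van Trees inequality [7] bounds the expected posterior variance below by the reciprocal of the sum of the mean sample information and the prior information. This bound is convex in $N_e$, and the average of $N_e/EN_e$ tends to one in probability. By Chebyshev's inequality over the cells, the posterior variances therefore sum to at least
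$$(1-2\varepsilon)M\sum_{i\ge2}(1-\lambda_i/\Xi)$$
with probability tending to one.

Given the data, the cells are again independent, and estimates of the $\theta_{ei}$ may be truncated to a bounded interval. Apply Bessel's inequality and Chebyshev's inequality once more. For large $T$ and any estimate $\hat g$, with probability tending to one,
$$\int_U(\hat g-f_\theta)^2\ge\frac{1-4\varepsilon}{n(2\pi)^d}\int(1-|\xi|/\Xi)_+d\xi\ge(1-4\varepsilon)A_dB_1^{1-\alpha}n^{-\alpha}.\tag{28}$$
The last step uses (21), since the middle term equals $(1-4\varepsilon)(B_1\Xi^{-2}+c_d\Xi^d/n)$. This settles subsequences with $t=o(n^{1/2})$, so we may assume that $t\to\infty$.

In (22) with $B=s=1$, choose $q$ and finitely many $g_j$ whose squared radius is nearly $K_d$. A common wide cutoff makes them compactly supported. It does not increase $\mathcal D$, and it changes the energies and the radius arbitrarily little. After rescaling, the supports shrink to the origin, the masses are $O(t/n)$, and
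$$\mathcal E(g_j)\le B_2,\qquad \mathcal D(q,g_j)\le(1-\varepsilon)t/n,\qquad \operatorname{rad}^2\{g_j\}\ge(1-2\varepsilon)K_dB_2^{1-\alpha}(t/n)^{2\alpha}.\tag{29}$$
For small $\varepsilon$, the densities $f_{\theta j}=(1-\int g_j)f_\theta+g_j$ belong to $\mathcal F$ with prior probability tending to one.

Draw the sample instead from $(1-\int q)f_\theta+q$. The proof of (28) is unaffected. For each $j$, the logarithm of the likelihood ratio of this law to that under $f_{\theta j}$ is
$$\sum_{X_i\notin\operatorname{supp}f_0}\log\frac{q(X_i)}{g_j(X_i)}+\#\{i:X_i\in\operatorname{supp}f_0\}\log\frac{1-\int q}{1-\int g_j}=n\mathcal D(q,g_j)+o_P(t).$$
This follows from the weak law of large numbers, because the summands in the first sum have a fixed integrable distribution.

For every sample, the squared error near the origin is, for some $j$, at least the squared radius in (29). Replacing $f_\theta$ by $f_{\theta j}$ on $U$ changes the norm of the error by $O(t/n)=o(\ell)$.

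Let $u$ be the sum of the lower bounds in (28) and (29), minus $\varepsilon\ell^2$. Changing measure and averaging over the prior, we get
$$\sum_jE_\theta\big[1\{f_{\theta j}\in\mathcal F\}\,P_{f_{\theta j}}\{\|\hat g-f_{\theta j}\|^2>u\}\big]\ge(1-o(1))e^{-(1-\varepsilon/2)t}.$$
The number of indices $j$ is fixed and $t\to\infty$, so one of these probabilities exceeds $e^{-t}$ for large $n$. Thus $R_n(t)\ge u$. Letting $\varepsilon\to0$ and optimizing over $B_1$ and $B_2$ gives (23). ∎

## REFERENCES

[1] ALLARD, T., AND BÖLCSKEI, H. (2026). Entropy and minimax risk of hypoelliptic pseudodifferential operators. arXiv:2603.23744.

[2] BELOMESTNY, D., COMTE, F., AND GENON-CATALOT, V. (2019). Sobolev–Hermite versus Sobolev nonparametric density estimation on $\mathbb R$. *Ann. Inst. Statist. Math.* **71** 29–62.

[3] CATONI, O., AND GIULINI, I. (2017). Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.

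[4] COIFMAN, R. R., AND MEYER, Y. (1991). Remarques sur l'analyse de Fourier à fenêtre. *C. R. Acad. Sci. Paris Sér. I* **312** 259–261.

[5] COMTE, F., DUVAL, C., AND SACKO, O. (2020). Optimal adaptive estimation on $\mathbb R$ or $\mathbb R^+$ of the derivatives of a density. *Math. Methods Statist.* **29** 1–31.

[6] EFROMOVICH, S. (2008). Adaptive estimation of and oracle inequalities for probability densities and characteristic functions. *Ann. Statist.* **36** 1127–1155.

[7] GILL, R. D., AND LEVIT, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

[8] GINÉ, E., AND MASON, D. M. (2004). The law of the iterated logarithm for the integrated squared deviation of a kernel density estimator. *Bernoulli* **10** 721–752.

[9] GOLUBEV, G. K. (1992). Nonparametric estimation of smooth probability densities in $L_2$. *Problems Inform. Transmission* **28** 44–54.

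[10] GREBLICKI, W., AND PAWLAK, M. (1984). Hermite series estimates of a probability density and its derivatives. *J. Multivariate Anal.* **15** 174–182.

[11] LEVY, B. C., AND NIKOUKHAH, R. (2004). Robust least-squares estimation with a relative entropy constraint. *IEEE Trans. Inform. Theory* **50** 89–104.

[12] LIEBSCHER, E. (1990). Hermite series estimators for probability densities. *Metrika* **37** 321–343.

[13] MA, T., VERCHAND, K. A., AND SAMWORTH, R. J. (2024). High-probability minimax lower bounds. arXiv:2406.13447.

[14] MARTON, K. (1974). Error exponent for source coding with a fidelity criterion. *IEEE Trans. Inform. Theory* **20** 197–199.

[15] MELKMAN, A. A., AND MICCHELLI, C. A. (1979). Optimal estimation of linear operators in Hilbert spaces from inaccurate data. *SIAM J. Numer. Anal.* **16** 87–105.

[16] PINSKER, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* **16** 120–133.

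[17] PUHALSKII, A., AND SPOKOINY, V. (1998). On large-deviation efficiency in statistical inference. *Bernoulli* **4** 203–272.

[18] SCHWARTZ, S. C. (1967). Estimation of probability density by an orthogonal series. *Ann. Math. Statist.* **38** 1261–1265.

[19] WALTER, G. G. (1977). Properties of Hermite series estimation of probability density. *Ann. Statist.* **5** 1258–1264.
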